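\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
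\newcommand{\st}{\mathfrak{s}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dP}{\tilde d_{\PP}}
\newcommand{\dT}{\tilde d_{\TT}}

\title{The Price of the Horizon: Near-Optimal Preference-based\\
Reinforcement Learning with General Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study preference-based reinforcement learning (PbRL), in which each of $K$ episodes yields two trajectories of length $H$ and one bit saying which is preferred. For general function approximation, Chen et al.\ (2022) bounded the regret due to unknown transitions by $\tilde O(\sqrt{dHK\log N})$, where $d$ is an Eluder dimension and $N$ a covering number, and conjectured that the factor $\sqrt H$ is not tight. We confirm this in the same model. Our bound is $O(\sqrt{\st K\log N})$, where $\st\le d$ is the star number. It has no hidden logarithms and depends on $H$ only through the scale at which $\st$ and $N$ are measured. For linear mixture models of dimension $\dP$ and linear preferences of dimension $\dT$, we show that the minimax regret is
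\[
\min\big\{K,\ (\dP+\dT)\sqrt K+\dP^{\,2}\log H\big\}
\]
up to a factor $O(\log K)$, however large $H$ is. The term $\dP^{\,2}\log H$ is necessary even with known Markovian rewards. Regret bounds that are entirely independent of the horizon, which exist for tabular MDPs, are therefore impossible for linear mixture MDPs.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) usually starts from a reward function. In many tasks such a function is hard to write down, while a person can readily say which of two behaviors is better. Preference-based RL (PbRL) learns from these comparisons alone \citep{christiano2017}. One comparison may summarize thousands of steps, so it is natural to ask how the cost of learning grows with the horizon $H$.

\citet{chen2022} gave the first guarantee for PbRL with general function approximation. Over $K$ episodes, their algorithm has regret
\begin{equation}\label{eq:old}
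\tilde O\Big(\sqrt{d_{\PP}HK\log (N_{\PP}/\delta)}+\sqrt{d_{\TT}K\log (N_{\TT}/\delta)}\Big),
\end{equation}
where $d_{\PP},d_{\TT}$ are the Eluder dimensions of the transition and preference classes and $N_{\PP},N_{\TT}$ are their covering numbers. Their lower bound contains no $H$, and they left the gap of $\sqrt H$ open. To our knowledge it has remained open.

In standard RL, polynomial dependence on $H$ has since been removed for linear mixture MDPs \citep{zhou2022} and for general model classes \citep{huang2024,wang2024}. These results leave two questions. First, they concern known Markovian rewards, and the general ones use weighted or Hellinger variants of the Eluder dimension. Can $\sqrt H$ be removed for non-Markovian, possibly intransitive preferences, with the complexity measures of \eqref{eq:old}? Second, their $\sqrt K$ terms carry factors of $\log H$, which can be avoided in tabular MDPs \citep{zhang2022,zhou2026}. Are such factors necessary with function approximation?

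We answer the first question in general and the second for linear mixture models. Our contributions are the following.
\begin{itemize}
\item We propose Preference-based Edge Cutting (PbEC), whose regret is
\[
O\Big(\sqrt{\st_{\PP}K\log (N_{\PP}/\delta)}+\sqrt{\st_{\TT}K\log (N_{\TT}/\delta)}\Big)
\]
when the transition class is measured at scale $1/(KH)$ (Theorem~\ref{thm:main}). The star numbers $\st_{\PP},\st_{\TT}$ never exceed the Eluder dimensions and can be arbitrarily smaller.
\item We prove a lower bound of $\Omega(\min\{K,\dP^{\,2}\log H\})$ for $\dP$-dimensional linear mixture MDPs (Theorem~\ref{thm:lower}). It also holds for standard RL with known rewards.
\item For linear mixture models, we give a refinement, PbEC+, whose $\sqrt K$ term does not depend on $H$ at all (Theorem~\ref{thm:linear}). It matches the lower bound in every parameter up to $O(\log K)$, and it improves the worst-case dependence on $H$ in standard RL as well.
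\end{itemize}

\section{Related Work}

\textbf{Preference-based RL}\ The first guarantees were for tabular MDPs \citep{novoseller2020,xu2020,pacchiano2021}. The closest work is \citet{chen2022}. We use their model and their regret, and we take from them and from \citet{pacchiano2021} the idea of exploring within a set of plausibly optimal policies. \citet{wang2023} and \citet{chenmeibai} cover broader model classes, with concrete bounds that are polynomial in $H$. More recent work treats imperfect feedback sources \citep{shi2026} and kernel MDPs \citep{pavlovic2026}.

\medskip\noindent\textbf{Horizon-free RL}\ For tabular MDPs with total reward at most one, guarantees with no dependence on $H$ are known \citep{li2021,zhang2022}. \citet{zhou2026} obtain $\tilde O(\sqrt{SAK}+S^8A^3)$ with no $\log H$. For linear mixture MDPs, \citet{zhou2022} obtain $\tilde O(d\sqrt K+d^2)$, with logarithms of $H$ hidden in both terms, and a lower bound of $\Omega(d\sqrt K)$. \citet{huang2024} extend the upper bound to general classes. For a finite class $\cP$, the worst-case leading term of \citet{wang2024} is $\sqrt{d'K\log(KH|\cP|/\delta)\log(KH)}$, where $d'$ is an $\ell_1$ Eluder dimension of Hellinger distances at scale $1/(KH)$. These three works offer computational efficiency or variance-dependent bounds, which we do not. Like \citet{foster2024} in imitation learning, we avoid $H$ by comparing laws of whole trajectories in Hellinger distance. Our use of triangular discrimination follows \citet{wang2024}.

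\medskip\noindent\textbf{Active Learning and Adaptive Estimation}\ The star number is due to \citet{hanneke2015}, and its scale-sensitive form to \citet{foster2020}. \citet{foster2021} use it to bound regret in bandits. Our estimator adapts the splitting method of \citet{dasgupta2005} and its noise-tolerant version \citep{tosh2020}, with a tempered Soft-Bayes update \citep{orseau2017}. \citet{hanneke2015} relate splitting to the star number for binary classifiers. The main new step in our general bound is a relation of this kind for trajectory laws that loses no factor depending on $H$ (Lemma~\ref{lem:decP}). Our lower bound tracks Fisher information as in the van Trees method \citep{gill1995}. \citet{loginov2026} use Hardy's inequality to convert Fisher information into anti-concentration of a posterior. We use it for that purpose and also to limit how fast the information grows.

\section{Preliminaries}

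We write $[n]=\{1,\dots,n\}$ and $a\wedge b=\min\{a,b\}$. The symbols $O(\cdot)$ and $\Omega(\cdot)$ hide absolute constants only. Throughout, $K,H\ge2$ and $\delta\in(0,1/2]$. We identify distributions with their densities, write $\TV$ for total variation, and let
\[
D(p,q)=\tfrac12\int(\sqrt p-\sqrt q)^2=1-\int\sqrt{pq}
\]
be the squared Hellinger distance. Recall that $D$ is jointly convex, $\sqrt D$ is a metric, and $D\le\TV\le\sqrt{2D}$.

\subsection{PbRL with Trajectory Preferences}

The setting is that of \citet{chen2022}. The MDP has state space $\cS$, action space $\cA$, horizon $H$, a fixed initial state $s_1$, and an unknown transition kernel $\PP$ shared by all steps.\footnote{The spaces are standard Borel and all functions are measurable. The selections in Algorithm~\ref{alg:local} are assumed to be made measurably, which is automatic for countable spaces.} A trajectory is $\tau=(x_1,\dots,x_H)$ with $x_h=(s_h,a_h)$. Let $\Pi$ be the set of history-dependent policies, and let $Q^\pi$ be the law of $\tau$ under a kernel $Q$ and a policy $\pi$.

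In episode $k$ the agent runs two policies $\pi_{k,1},\pi_{k,2}$ independently. It observes their trajectories and a bit with mean $\TT(\tau_{k,1},\tau_{k,2})$. The preference function $\TT$ is unknown and satisfies $\TT(\tau,\tau')+\TT(\tau',\tau)=1$. We write $\TT(\pi,\pi')$ for its mean under $\PP^\pi\otimes\PP^{\pi'}$.

\begin{assumption}[\citealp{chen2022}]\label{ass:winner}
Some policy $\pi^*$ satisfies $\TT(\pi^*,\pi)\ge1/2$ for every $\pi\in\Pi$.
\end{assumption}

The regret is $\Reg(K)=\sum_{k=1}^K\sum_{i=1}^2\big(\TT(\pi^*,\pi_{k,i})-\frac12\big)$. It is at most $K$.

We will also need stopped trajectories. For a stopping time $\sigma\in[H]$ of the sequence $(x_h)$, let $Q^{\pi,\sigma}$ be the law of $(x_1,\dots,x_\sigma)$, and set
\[
L^\sigma_{Q,Q'}(\tau)=\sum_{h<\sigma}D\big(Q(\cdot\mid x_h),Q'(\cdot\mid x_h)\big).
\]
For fixed $\tau$ this is convex in $(Q,Q')$ and its square root is a pseudometric. We drop $\sigma$ when $\sigma\equiv H$.

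\subsection{General Function Approximation}

\textbf{Function Classes}\ The agent knows a class $\cF_{\TT}\ni\TT$ of preference functions and a class $\cP\ni\PP$ of kernels. Let $\cV$ be the set of functions $\cS\to[0,1]$, and let $QV(x)=\int V(s')Q(ds'\mid x)$. As in \citet{ayoub2020} and \citet{chen2022}, we measure $\cP$ through the class
\[
\cF_{\PP}=\{(x,V)\mapsto QV(x):Q\in\cP\}.
\]
Its sup-norm distance is $\|Q-Q'\|=\sup_x\TV(Q(\cdot\mid x),Q'(\cdot\mid x))$. Coupling step by step gives $\TV(Q^\pi,Q'^\pi)\le H\|Q-Q'\|$.

\medskip\noindent\textbf{Covering Number}\ An $\alpha$-net of $\cF$ is a subset of $\cF$ within sup-norm distance $\alpha$ of each member. The least size of such a net is $\cN(\cF,\alpha)$.

\medskip\noindent\textbf{Star Number}\ The $\alpha$-Eluder dimension \citep{russo2013} is the largest $m$ for which there are $\alpha'\ge\alpha$, points $z_1,\dots,z_m$, and differences $g_1,\dots,g_m$ of members of $\cF$ with $|g_i(z_i)|\ge\alpha'$ and $\sum_{j<i}g_i(z_j)^2\le\alpha'^2$. The star number asks each $g_i$ to be small at all the other points.

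\begin{definition}[Star Number]
The star number $\st(\cF,\alpha)$ is the largest $m$ for which there are $\alpha'\ge\alpha$, points $z_1,\dots,z_m$, and $\bar f,f_1,\dots,f_m\in\cF$ such that, with $g_i=f_i-\bar f$,
\[
|g_i(z_i)|>\alpha'\qquad\text{and}\qquad\sum_{j\ne i}g_i(z_j)^2\le\alpha'^2\qquad\text{for all }i\in[m].
\]
\end{definition}

By convention both quantities are at least $1$. It is immediate that the star number is at most the Eluder dimension at the same scale.

\begin{remark}[Threshold Models]\label{rem:threshold}
Suppose that state-action pair $i\in[N]$ leads to one of two states according to whether $i\ge t$, for an unknown $t\in[N]$. For $\alpha<1$ the Eluder dimension is at least $N-1$. The star number is at most $2$, because the sets on which a model disagrees with $\bar f$ form two nested families.
\end{remark}

\begin{remark}[Linear Models]\label{rem:linear}
In a linear mixture model, $\PP(s'\mid x)=\psi(x,s')^\top\theta$ for known features $\psi\in\R^{\dP}$. A linear preference function is linear in known features of $(\tau,\tau')$ in $\R^{\dT}$. In both cases the class consists of $[0,1]$-valued functions in a vector space of dimension at most $d$, the feature dimension. For $\alpha\le1$, every such class satisfies
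\[
\cN(\cF,\alpha)\le(3/\alpha)^d,\qquad \st(\cF,\alpha)\le2d.
\]
The first bound is the usual volume bound. For the second, the matrix $A_{ij}=g_i(z_j)/g_i(z_i)$ has rank at most $d$, trace $m$ and $\|A\|_F^2\le2m$, so $m^2\le\operatorname{rank}(A)\|A\|_F^2\le2dm$.
\end{remark}

\section{Main Results for Preference-based RL}

We first describe PbEC and bound its regret for general function classes. We then show that some dependence on the horizon must remain.

\subsection{Algorithm}

PbEC (Algorithm~\ref{alg:main}) runs in phases of doubling length and keeps a set $\Lambda$ of surviving policies. Each phase uses only policies in $\Lambda$. It first finds a kernel $\hat\PP$ and a number $\epsilon_{\PP}$ such that, with high probability,
\begin{equation}\label{eq:goal}
\TV(\hat\PP^\pi,\PP^\pi)\le\epsilon_{\PP}\qquad\text{for all }\pi\in\Lambda.
\end{equation}
It then estimates the preferences and discards the policies that are clearly beaten. If a set maintained by the algorithm becomes empty, the agent acts arbitrarily from then on.

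\begin{algorithm}[ht]
\caption{PbEC: Preference-based Edge Cutting}\label{alg:main}
\begin{algorithmic}[1]
\STATE Fix $\alpha\in(0,1]$. Let $\cQ$ be a smallest $\alpha$-net of $\cP$, and set $\Lambda=\Pi$
\FOR{phase $j=1,2,\dots$, until $K$ episodes are used}
\STATE Set $n=2^j$ and $\delta_j=2^j\delta/(12K)$
\STATE Compute $(\hat\PP,\eta)=\textsc{Trans}(\cQ,\sigma\equiv H,\xi=H\alpha)$ and set $\epsilon_{\PP}=\sqrt{20\eta}$
\STATE Compute $(\hat\TT,\epsilon_{\TT})=\textsc{Pref}(\hat\PP,\epsilon_{\PP})$ and set $\epsilon_j=4(\epsilon_{\PP}+\epsilon_{\TT})$
\STATE Replace $\Lambda$ by $\{\pi\in\Lambda:\E_{\hat\PP^{\pi'}\otimes\hat\PP^{\pi}}[\hat\TT]\le\frac12+\epsilon_j\text{ for all }\pi'\in\Lambda\}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Edge Cutting}\ Both estimates come from Algorithm~\ref{alg:cut}. Its input is a finite set $\cQ$ of hypotheses, where hypothesis $Q$ predicts the outcome density $Q^e$ for experiment $e$. Hypotheses that must be told apart are joined by an edge. We view the edges as a symmetric set $\cG\subseteq\cQ^2$, and each comes with an experiment called its witness. The aim is to return a hypothesis that is not adjacent to the one approximating the truth. The update factor is at least $1/2$, which makes the procedure robust when the truth lies outside $\cQ$.

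\begin{algorithm}[ht]
\caption{Edge Cutting}\label{alg:cut}
\begin{algorithmic}[1]
\STATE If some $Q$ lies on no edge, spend $n$ episodes on any policy in $\Lambda$ and return $Q$
\STATE Set $w_1(Q)=1$ for all $Q\in\cQ$
\FOR{$t=1,\dots,n$}
\STATE Let $\mu_t(Q,Q')\propto w_t(Q)w_t(Q')$ on $\cG$, and let $\nu_t$ be its marginal
\STATE Draw an edge from $\mu_t$, run its witness $e_t$, and observe the outcome $y_t$
\STATE With $r_t=\sum_Q\nu_t(Q)Q^{e_t}$, set $\ell_t(Q)=\frac12+\frac{Q^{e_t}(y_t)}{2r_t(y_t)}$, or $\ell_t(Q)=1$ if $r_t(y_t)=0$
\STATE Set $w_{t+1}(Q)=w_t(Q)\,\ell_t(Q)^{1/4}$
\ENDFOR
\STATE Return a maximizer of $w_{n+1}$
\end{algorithmic}
\end{algorithm}

\noindent\textbf{Transition Estimation}\ The procedure $\textsc{Trans}(\cQ,\sigma,\xi)$ takes a finite set $\cQ\subseteq\cP$, a stopping time $\sigma$ and a tolerance $\xi>0$. It sets
\begin{equation}\label{eq:eta}
\eta=2^{26}\,\st(\cF_{\PP},\xi/H)\Big(\xi+\frac{\log(|\cQ|/\delta_j)}{n}\Big).
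\end{equation}
It joins $Q$ and $Q'$ if $D(Q^{\pi,\sigma},Q'^{\pi,\sigma})>4\eta$ for some $\pi\in\Lambda$, and takes one such $\pi$ as the witness. The experiment runs the pair $(\pi,\pi)$ and keeps only the first trajectory, stopped at $\sigma$. The procedure returns the output of Algorithm~\ref{alg:cut} together with $\eta$.

\medskip\noindent\textbf{Preference Estimation}\ Let $\st_{\TT}=\st(\cF_{\TT},1/K)$ and $N_{\TT}=\cN(\cF_{\TT},1/K)$. The procedure $\textsc{Pref}(\hat\PP,\epsilon_{\PP})$ uses a smallest $1/K$-net of $\cF_{\TT}$ as its hypotheses and sets
\begin{equation}\label{eq:epsT}
\epsilon_{\TT}^2=2^{21}\,\st_{\TT}\Big(\frac1K+\frac{\log(N_{\TT}/\delta_j)}{n}\Big).
\end{equation}
It joins $T$ and $T'$ if $\E_{\hat\PP^{\pi}\otimes\hat\PP^{\pi'}}|T-T'|>2\epsilon_{\TT}+2\epsilon_{\PP}$ for some witness $e=(\pi,\pi')\in\Lambda^2$. The outcome $(\tau,\tau',o)$ consists of both trajectories and the bit. Hypothesis $T$ predicts the density $T(\tau,\tau')^o(1-T(\tau,\tau'))^{1-o}$ with respect to $\PP^\pi\otimes\PP^{\pi'}$ times counting measure. Evaluating it does not require knowing $\PP$. The procedure returns the output of Algorithm~\ref{alg:cut} together with $\epsilon_{\TT}$.

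\subsection{Regret Upper Bound}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1]$, $\st_{\PP}=\st(\cF_{\PP},\alpha)$ and $N_{\PP}=\cN(\cF_{\PP},\alpha)$. With probability at least $1-\delta$, Algorithm~\ref{alg:main} satisfies
\[
\Reg(K)\le O\Big(\sqrt{\st_{\PP}K\big(\log(N_{\PP}/\delta)+\alpha KH\big)}+\sqrt{\st_{\TT}K\log(N_{\TT}/\delta)}\Big).
\]
In particular, for $\alpha=1/(KH)$,
\[
\Reg(K)\le O\Big(\sqrt{\st_{\PP}K\log(N_{\PP}/\delta)}+\sqrt{\st_{\TT}K\log(N_{\TT}/\delta)}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:main}. \citet{chen2022} state \eqref{eq:old} at scale $1/K$. Taking $\alpha=1/K$ replaces their product $H\log(N_{\PP}/\delta)$ by the sum $H+\log(N_{\PP}/\delta)$, so Theorem~\ref{thm:main} implies \eqref{eq:old} for every function class. For a finite class whose star number is bounded at all scales, the horizon disappears. In Remark~\ref{rem:threshold}, for example, the transition term improves from $\sqrt{NHK\log N}$ to $\sqrt{K\log N}$. Remark~\ref{rem:linear} gives the linear case, with no norm assumptions.

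\begin{corollary}[Linear Models]\label{cor:linear}
For linear mixture models and linear preferences, with probability at least $1-\delta$, Algorithm~\ref{alg:main} with $\alpha=1/(KH)$ satisfies
\[
\Reg(K)\le O\Big(\dP\sqrt{K\log(KH/\delta)}+\dT\sqrt{K\log(K/\delta)}\Big).
\]
\end{corollary}

\subsection{Information-Theoretic Lower Bound}

The remaining $\log H$ enters through the covering number. The next theorem shows that no algorithm can remove it entirely.

\begin{theorem}[Lower Bound for PbRL]\label{thm:lower}
Let $\dP\ge5$ and $\dT\ge2$. For all $K,H\ge2$ there are a linear mixture class and a linear preference class, of dimensions at most $\dP$ and $\dT$ and on finite state and action spaces, such that every algorithm has, on some instance,
\[
\E[\Reg(K)]\ge\Omega\Big(\min\big\{K,\ (\dP+\dT)\sqrt K+\dP^{\,2}\log H\big\}\Big).
\]
The bound $\Omega(\min\{K,\dP^{\,2}\log H\})$ holds even when $\TT(\tau,\tau')=\frac12(1+g(\tau)-g(\tau'))$ is known and $g$ is a sum of Markovian rewards in $[0,1/H]$.
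\end{theorem}

The $\sqrt K$ terms are known \citep{chen2022,zhou2022}, and the last term is new. In its construction the agent guesses a hidden point $\theta$. After a guess $a$, it is killed at each step with probability $|a-\theta|^2$, and it is rewarded for surviving. It must therefore locate $\theta$ to accuracy about $H^{-1/2}$. The survival time reveals $|a-\theta|$ only up to a random factor of constant order, and halving the error takes order $\dP^{\,2}$ episodes at every scale. Appendix~\ref{app:lower} gives the proof.

\section{Linear Mixture Models with Long Horizons}

In Corollary~\ref{cor:linear} the horizon multiplies $\sqrt K$, whereas in Theorem~\ref{thm:lower} it enters additively. This section closes that gap.

\subsection{Setup and Learning Objective}

Write $d=\dP$. We enlarge $\cP$ to the set of all kernels of the form $\psi^\top\theta$. This is a bounded convex set of dimension at most $d$, and Remark~\ref{rem:linear} still applies. The preference class remains general. Our aim is to achieve \eqref{eq:goal} with $\epsilon_{\PP}$ of order $d/\sqrt n+d^2\log H/n$, up to logarithms of $K/\delta$.

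\subsection{Algorithm}

PbEC+ is Algorithm~\ref{alg:main} with Line~4 replaced by Algorithm~\ref{alg:local}. A first estimate, computed on a fine net, steers the agent toward trajectories along which the plausible kernels disagree strongly. Each such trajectory removes a constant fraction of the volume of the confidence set, so these trajectories soon become rare. We then stop trajectories when the disagreement becomes large. The stopped model has a net whose logarithmic size is $O(d\log K)$ whenever the regret bound is nontrivial, and we estimate again on that net.

\begin{algorithm}[ht]
\caption{Localized Transition Estimation}\label{alg:local}
\begin{algorithmic}[1]
\STATE Set $\gamma=\delta_j/(KH)$ and let $\cQ_0$ be a smallest $\gamma$-net of $\cP$
\STATE Set $\beta=2\log(|\cQ_0|/\delta_j)+2$, $R=324d^2\beta$ and $\cC_1=\cP$
\STATE Compute $(\hat\PP_0,\eta_0)=\textsc{Trans}(\cQ_0,\sigma\equiv H,\xi=1/K)$
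\FOR{$t=1,\dots,n$}
\STATE Let $B_t=\{\tau:\sup_{Q,Q'\in\cC_t}L_{Q,Q'}(\tau)>R\}$
\STATE Choose $\pi_t\in\Lambda$ with $\hat\PP_0^{\pi_t}(B_t)\ge\frac12\sup_{\pi\in\Lambda}\hat\PP_0^{\pi}(B_t)$
\STATE Run $(\pi_t,\pi_t)$ and keep the first trajectory $\tau_t$
\STATE Let $\hat Q_t$ maximize the likelihood of $\tau_1,\dots,\tau_t$ over $\cQ_0$
\STATE Set $\cC_{t+1}=\{Q\in\cC_t:\sum_{i\le t}L_{Q,\hat Q_t}(\tau_i)\le\beta\}$
\ENDFOR
\STATE Let $\sigma$ be the first $h<H$ with $\sup_{Q,Q'\in\cC_{n+1}}\sum_{i\le h}D(Q(\cdot\mid x_i),Q'(\cdot\mid x_i))>R$, or $H$ if there is none
\STATE Let $\cQ_1$ be a maximal subset of $\cC_{n+1}$ whose distinct members have $\sup_\tau L^\sigma_{Q,Q'}(\tau)>1/(48K^2)$
\STATE Compute $(\hat\PP,\eta_1)=\textsc{Trans}(\cQ_1,\sigma,\xi=1/K)$
\STATE Return $\hat\PP$ and $\epsilon_{\PP}=\sqrt{20\eta_1}+200\eta_0+64d\log(1/\gamma)/n$
\end{algorithmic}
\end{algorithm}

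\subsection{Theoretical Guarantees}

\begin{theorem}\label{thm:linear}
For a $\dP$-dimensional linear mixture model and any preference class, with probability at least $1-\delta$, PbEC+ satisfies
\[
\Reg(K)\le O\Big(\dP\sqrt{K\log(K/\delta)}+\dP^{\,2}\log H\log K+\sqrt{\st_{\TT}K\log(N_{\TT}/\delta)}\Big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:linear}. Taking $\delta=1/K$ and using Remark~\ref{rem:linear} and Theorem~\ref{thm:lower} gives the minimax rate.

\begin{corollary}[Minimax Regret]
Let $\dP\ge5$ and $\dT\ge2$. In the worst case over linear classes of these dimensions, the minimax expected regret is $\min\{K,(\dP+\dT)\sqrt K+\dP^{\,2}\log H\}$ up to a factor $O(\log K)$.
\end{corollary}

\begin{remark}[RL with Rewards]
Suppose that each trajectory returns a number $y\in[0,1]$ with mean $g(\tau)$. As in the reduction of \citet{chen2022}, pair consecutive episodes and generate a bit with mean $\frac12(1+y_1-y_2)$. The usual regret is then twice the PbRL regret, so both upper bounds carry over. When $g$ is known, linear mixture MDPs with a fixed initial state admit regret $O(d\sqrt{K\log(K/\delta)}+d^2\log H\log K)$. Theorem~\ref{thm:lower} shows that the term $d^2\log H$ is necessary there too.
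\end{remark}

\section{Conclusion}

We have removed the factor $\sqrt H$ from the regret of PbRL with general function approximation and replaced the Eluder dimension by the star number. For linear mixture models, the horizon costs an additive $\dP^{\,2}\log H$, up to a factor $\log K$.

Several questions remain. First, our algorithms are not computationally efficient, a limitation shared with \citet{chen2022}. Second, a factor $\log K$ separates the upper and lower bounds in the linear case. Finally, policy elimination relies on a fixed initial state or initial distribution, and we do not treat adversarially chosen initial states.

\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

The first three lemmas show that an experiment chosen to expose one random hypothesis is informative about an independent one. The remaining lemmas turn this into guarantees for the algorithm. We have not optimized constants.

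\begin{lemma}\label{lem:star}
Fix $\bar f\in\cF$ and $t\ge2\alpha$, and let $\st=\st(\cF,\alpha)$. Let $(g,z)$ be random, with $g\in\cF-\bar f$ and $|g(z)|\ge t$ almost surely. If $z'$ is an independent copy of $z$, then
\[
\E\big[1\wedge (g(z')^2/t^2)\big]\ge\frac1{16\st}.
\]
\end{lemma}

\begin{proof}
Call the left side $\kappa$, and draw $2\st+1$ independent copies $(g_i,z_i)$. Call $i$ bad if $\sum_{j\ne i}g_i(z_j)^2>t^2/4$. In that case $\sum_{j\ne i}1\wedge(g_i(z_j)^2/t^2)>1/4$, so by Markov's inequality each $i$ is bad with probability at most $8\st\kappa$. The indices that are not bad satisfy the definition of the star number with $\alpha'=t/2$, so there are at most $\st$ of them. More than half of the indices are thus always bad, and $8\st\kappa\ge1/2$.
\end{proof}

\begin{lemma}\label{lem:decP}
Fix $\bar Q\in\cP$, a stopping time $\sigma$, and $\eta\ge96H\alpha$, and let $\st=\st(\cF_{\PP},\alpha)$. Let $(Q,\pi)\in\cP\times\Pi$ be random and finitely supported, with $D(Q^{\pi,\sigma},\bar Q^{\pi,\sigma})\ge\eta$ almost surely. If $\pi'$ is an independent copy of $\pi$, then
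\[
\E\,D(Q^{\pi',\sigma},\bar Q^{\pi',\sigma})\ge2^{-15}\eta/\st.
\]
\end{lemma}

\begin{proof}
Given $(Q,\pi)$, draw $\tau\sim\bar Q^\pi$. Write $D_Q(x)=D(Q(\cdot\mid x),\bar Q(\cdot\mid x))$, and let
\[
u_h=D_Q(x_h)\one\{h<\sigma,\ D_Q(x_h)\ge2\alpha\},\qquad U=\sum_hu_h .
\]
Then $U\ge L^\sigma_{Q,\bar Q}(\tau)-2H\alpha$. By Lemma~\ref{lem:process},
\[
a(Q,\pi):=\E[1\wedge U\mid Q,\pi]\ge\frac\eta{24}-2H\alpha\ge\frac\eta{48}.
\]
Define the weights
\[
\omega_h=\frac{u_h}{\max\{1,U\}}\cdot\frac{\eta/48}{a(Q,\pi)}.
\]
They satisfy
\begin{equation}\label{eq:weights}
\omega_h\le u_h,\qquad\sum_h\omega_h\le1,\qquad\E\Big[\sum_h\omega_h\Bigm|Q,\pi\Big]=\frac\eta{48}.
\end{equation}
Sums over $h$ below run over the steps with $\omega_h>0$. For each such step, let $V_h\in\cV$ be the function given by Lemma~\ref{lem:test} for $p=Q(\cdot\mid x_h)$ and $\bar p=\bar Q(\cdot\mid x_h)$. Put $z_h=(x_h,V_h)$ and $g_Q(x,V)=QV(x)-\bar QV(x)$, so that $g_Q(z_h)=2\alpha$.

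By \eqref{eq:weights}, the map $\phi\mapsto\frac{48}\eta\E\sum_h\omega_h\phi(Q,z_h)$ is the expectation under a probability law on pairs $(Q,z)$, and under this law $Q$ keeps its original marginal. Apply Lemma~\ref{lem:star} to this law with $t=2\alpha$. With primes denoting an independent copy of the whole construction, we get
\[
\E X\ge\frac{\eta}{48\cdot16\,\st},\qquad\text{where }X=\sum_h\omega'_h\Big(1\wedge\frac{g_Q(z'_h)^2}{4\alpha^2}\Big).
\]
Since $\omega_h'\le D_{Q'}(x'_h)$, Lemma~\ref{lem:test} with $p=Q'(\cdot\mid x_h')$ and $q=Q(\cdot\mid x_h')$ bounds the $h$-th term of $X$ by $9D_Q(x'_h)$. Also $X\le1$ by \eqref{eq:weights}. Hence $X\le9\,(1\wedge L^\sigma_{Q,\bar Q}(\tau'))$. Given $(Q,\pi')$, the trajectory $\tau'$ has law $\bar Q^{\pi'}$, so Lemma~\ref{lem:process} gives $\E X\le36\,\E D(Q^{\pi',\sigma},\bar Q^{\pi',\sigma})$. Finally, $48\cdot16\cdot36<2^{15}$.
\end{proof}

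\begin{lemma}\label{lem:decT}
Fix $\bar f\in\cF$ and $\epsilon\ge8\alpha$, and let $\st=\st(\cF,\alpha)$. Let $(g,z)$ be random, with $g\in\cF-\bar f$ and $\E[\,|g(z)|\mid g]\ge\epsilon$ almost surely. If $z'$ is an independent copy of $z$, then $\E\,g(z')^2\ge2^{-9}\epsilon^2/\st$.
\end{lemma}

\begin{proof}
Let $p$ be the law of $z$, let $v=\E\,g(z')^2$, and let $G$ be the event $\int g^2dp\le2v$. Then $\Pr(G)\ge1/2$. For $t\ge\epsilon/4$, let $b_t$ be the probability of $G\cap\{|g(z)|\ge t\}$. If $b_t>0$, condition on this event. The conditional law of $z$ is at most $p/b_t$, so Lemma~\ref{lem:star} gives $t^2/(16\st)\le2v/b_t$. Thus $b_t\le32\st v/t^2$, and
\[
\frac\epsilon2\le\E[|g(z)|\one_G]\le\frac\epsilon4+\int_{\epsilon/4}^\infty b_t\,dt\le\frac\epsilon4+\frac{128\,\st v}\epsilon.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:cut}
In Algorithm~\ref{alg:cut}, suppose that $\bar Q\in\cQ$, numbers $\xi,\kappa$, and a set $\cW$ of hypothesis-experiment pairs satisfy the following.
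\begin{enumerate}
\item[(i)] For every witness $e$, the true outcome law is within total variation $\xi$ of $\bar Q^e$.
\item[(ii)] Every edge with witness $e$ has an endpoint $Q$ with $(Q,e)\in\cW$.
\item[(iii)] For every finitely supported random $(Q,e)\in\cW$ and an independent copy $e'$ of $e$, we have $\E\,D(Q^{e'},\bar Q^{e'})\ge\kappa$.
\end{enumerate}
If $\kappa\ge2^{11}(\xi+\log(|\cQ|/\delta_j)/n)$, then the output is adjacent to $\bar Q$ with probability at most $\delta_j$.
\end{lemma}

\begin{proof}
We may assume that every hypothesis lies on an edge, so that $\nu_t$ has full support. Define
\[
\Phi_t=\sum_{(Q,Q')\in\cG}\frac{w_t(Q)w_t(Q')}{w_t(\bar Q)^2}.
\]
Then $\Phi_1\le|\cQ|^2$, and $\Phi_{n+1}\ge1$ if the output is adjacent to $\bar Q$.

Condition on the past and on $e_t=e$. Drop the index $t$, write $q=Q^e$ and $\bar q=\bar Q^e$, and let $\E_\nu$ average over $Q\sim\nu$. For every outcome, $\E_\nu\ell(Q)=1$. Hence the function of the outcome
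\[
\phi=1-\E_\nu\sqrt{\ell(Q)}=\tfrac12\E_\nu\big(\sqrt{\ell(Q)}-1\big)^2
\]
takes values in $[0,1]$. By Cauchy--Schwarz and the symmetry of $\mu$,
\[
Y:=\frac{\Phi_{t+1}}{\Phi_t}=\frac{\E_\mu[\ell(Q)^{1/4}\ell(Q')^{1/4}]}{\ell(\bar Q)^{1/2}}\le\frac{1-\phi}{\ell(\bar Q)^{1/2}}.
\]
So $Y\le\sqrt2$, and $Y\le\frac12(1-\phi)+\frac12\ell(\bar Q)^{-1}$ by the AM--GM inequality. Moreover,
\[
\E_{\bar q}\,\ell(\bar Q)^{-1}=\int\frac{2\bar qr}{\bar q+r}\le\int\sqrt{\bar qr}=1-D(\bar q,r).
\]
Therefore $\E_{\bar q}Y\le1-\frac12\big(\E_{\bar q}\phi+D(\bar q,r)\big)$. By Lemma~\ref{lem:basic}(b), $\E_r\phi=\E_\nu D(\frac{q+r}2,r)\ge\frac1{16}\E_\nu D(q,r)$. The triangle inequality and Lemma~\ref{lem:basic}(a) now give
\[
\E_\nu D(q,\bar q)\le32\,\E_r\phi+2D(\bar q,r)\le64\,\E_{\bar q}\phi+130\,D(\bar q,r).
\]
Thus $\E_{\bar q}Y\le1-\frac1{260}\E_\nu D(q,\bar q)$. By (i), replacing $\bar q$ by the true outcome law adds at most $2\xi$ to the mean of $Y$.

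It remains to average over $e_t$. Draw an edge from $\mu$ and select an endpoint as in (ii). The selected endpoint has law at most $2\nu$, and the witness has the law of $e_t$. So (iii) gives $\E_{e_t}\E_\nu D(Q^{e_t},\bar Q^{e_t})\ge\kappa/2$. We conclude that
\[
\E\,\Phi_{n+1}\le|\cQ|^2\exp\big(-n(\kappa/520-2\xi)\big)\le\delta_j,
\]
and Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:trans}
Suppose that some $\bar Q\in\cQ$ satisfies $\TV(\bar Q^{\pi,\sigma},\PP^{\pi,\sigma})\le\xi$ for all $\pi\in\Lambda$. With probability at least $1-\delta_j$, the output of $\textsc{Trans}(\cQ,\sigma,\xi)$ satisfies $D(\hat\PP^{\pi,\sigma},\PP^{\pi,\sigma})\le10\eta$ for all $\pi\in\Lambda$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:cut} with $\cW=\{(Q,\pi):D(Q^{\pi,\sigma},\bar Q^{\pi,\sigma})\ge\eta\}$. Condition (ii) is the triangle inequality for $\sqrt D$. Condition (iii) is Lemma~\ref{lem:decP} with $\alpha=\xi/H$, and \eqref{eq:eta} gives both $\eta\ge96\xi$ and the required $\kappa$. An output not adjacent to $\bar Q$ has $D(\hat\PP^{\pi,\sigma},\bar Q^{\pi,\sigma})\le4\eta$ on $\Lambda$. Hence $D(\hat\PP^{\pi,\sigma},\PP^{\pi,\sigma})\le8\eta+2\xi\le10\eta$.
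\end{proof}

\begin{lemma}\label{lem:pref}
Suppose that \eqref{eq:goal} holds. With probability at least $1-\delta_j$, the output of $\textsc{Pref}$ satisfies $|\E_{\hat\PP^{\pi}\otimes\hat\PP^{\pi'}}[\hat\TT]-\TT(\pi,\pi')|\le\epsilon_j$ for all $\pi,\pi'\in\Lambda$.
\end{lemma}

\begin{proof}
For $e=(\pi,\pi')\in\Lambda^2$, let $\E_e$ and $\hat\E_e$ be the expectations over the trajectory pair under $\PP$ and $\hat\PP$. On $[0,1]$-valued functions they differ by at most $2\epsilon_{\PP}$. Let $\bar T$ be a net point within $1/K$ of $\TT$. Apply Lemma~\ref{lem:cut} with $\xi=1/K$ and $\cW=\{(T,e):\E_e|T-\bar T|\ge\epsilon_{\TT}\}$.

An edge with witness $e$ has $\E_e|T-T'|>2\epsilon_{\TT}$, which gives (ii). For (iii), use Lemma~\ref{lem:decT} with $\alpha=1/K$, $g=T-\bar T$, and $z$ the trajectory pair produced by $e$ under $\PP$. Since $D(T^{e'},\bar T^{e'})\ge\frac12\E_{e'}(T-\bar T)^2$, we may take $\kappa=2^{-10}\epsilon_{\TT}^2/\st_{\TT}$, which suffices by \eqref{eq:epsT}. If $\hat\TT$ is not adjacent to $\bar T$, then for every $e$,
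\[
|\hat\E_e\hat\TT-\E_e\TT|\le\hat\E_e|\hat\TT-\bar T|+\frac1K+2\epsilon_{\PP}\le2\epsilon_{\TT}+4\epsilon_{\PP}+\frac1K\le\epsilon_j.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:phase}
Suppose that in each phase, Line~4 of Algorithm~\ref{alg:main} or its replacement uses between $n$ and $3n$ episodes and achieves \eqref{eq:goal} with conditional probability at least $1-5\delta_j$. Then, with probability at least $1-\delta$,
\[
\Reg(K)\le8+32\sum_{j}2^j(1\wedge\epsilon_j),
\]
where the sum is over the completed phases. Every phase that starts has $2^j\le K$.
\end{lemma}

\begin{proof}
Phase $j-1$ uses at least $2^j$ episodes, which gives the last claim. Since $\sum_{2^j\le K}6\delta_j\le\delta$, with probability at least $1-\delta$ the conclusion of Lemma~\ref{lem:pref} holds in every completed phase. On this event $\pi^*$ is never discarded, because $\TT(\pi',\pi^*)=1-\TT(\pi^*,\pi')\le1/2$ for all $\pi'$. Every policy $\pi$ that survives phase $j$ has then been tested against $\pi^*$, so $\TT(\pi^*,\pi)-1/2\le2\epsilon_j$. Phase $j+1$ has at most $8\cdot2^j$ episodes, each with regret at most $1\wedge4\epsilon_j$. Phase $1$ has at most $8$ episodes.
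\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The net contains a kernel $\bar Q$ with $\TV(\bar Q^\pi,\PP^\pi)\le H\alpha$ for all $\pi$. By Lemma~\ref{lem:trans} and $\TV\le\sqrt{2D}$, Line~4 achieves \eqref{eq:goal} with probability at least $1-\delta_j$. By \eqref{eq:eta} and \eqref{eq:epsT}, and since $2^j\le K$,
\[
2^j\epsilon_j\le O\Big(\sqrt{2^j\st_{\PP}\big(\log(N_{\PP}/\delta_j)+\alpha KH\big)}+\sqrt{2^j\st_{\TT}\log(N_{\TT}/\delta_j)}\Big).
\]
Here $\log(1/\delta_j)=\log(12/\delta)+\log(K/2^j)$, and $\sum_{2^j\le K}\sqrt{2^j(1+\log(K/2^j))}=O(\sqrt K)$. Lemma~\ref{lem:phase} gives the theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All instances below have $\TT(\tau,\tau')=\frac12(1+g(\tau)-g(\tau'))$ for some $g$, and only the first action $a$ matters. Let $V_\theta(a)$ be the mean of $g$ under the parameter $\theta$. Assumption~\ref{ass:winner} holds, and a rollout that starts with $a$ has regret $\frac12(\max_{a'}V_\theta(a')-V_\theta(a))$. We let the agent make its $2K$ rollouts one at a time, which can only help it.

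\begin{lemma}\label{lem:logH}
Let $\dP\ge5$ and $H\ge7000^2$. There is a $\dP$-dimensional linear mixture class, with $g$ a known sum of Markovian rewards in $[0,1/H]$, on which every algorithm has worst-case expected regret at least $\frac18\min\{2K,\frac1{12}(\dP-4)^2\log H\}$.
\end{lemma}

\begin{proof}
\emph{The instance.} Let $m=\dP-2\ge3$, and let $\mathbb B$ be the Euclidean ball of radius $1/4$ about the origin in $\R^m$. Let $\cA\subset\mathbb B$ be a finite set within distance $1/(2\sqrt H)$ of every point of $\mathbb B$, and let $\cS=\{s_1,\bot\}\cup\cA$. At $s_1$, action $a$ leads to state $a$. From state $a$, under any action, the process moves to the absorbing state $\bot$ with probability
\[
q=|a-\theta|^2\le1/4,
\]
and otherwise stays at $a$. Here $\theta\in\mathbb B$ is unknown. The kernel is linear in $(1,\theta,|\theta|^2)\in\R^{\dP}$, and both this vector and the features have norms bounded by absolute constants.

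Let $g(\tau)=\frac1H\sum_h\one\{s_h\ne\bot\}$. Then
\begin{equation}\label{eq:values}
\max_aV_\theta(a)\ge\Big(1-\frac1{4H}\Big)^H\ge\frac34,\qquad V_\theta(a)\le\frac{1+1/q}H\le\frac2{H|a-\theta|^2}.
\end{equation}
Given the trajectories, the preference bits are independent of $\theta$.

\emph{The prior.} For a density $p$ on $\R^m$, let $J(p)=4\int|\nabla\sqrt p|^2$. Draw $\theta$ from the density $p_1\propto\prod_i(w-|\theta_i|)_+^2$ with $w=1/(4\sqrt m)$. It is supported in $\mathbb B$, and
\[
J(p_1)=12m/w^2=192m^2\le1728(m-2)^2.
\]
Let $p_t$ be the posterior before rollout $t$. Given the past, the first action $a_t$ of this rollout is independent of $\theta$.

\emph{Growth of information.} The only informative part of rollout $t$ is the number $y\in\{0,\dots,H-2\}$ of times the process stays at $a_t$. Its likelihood is $f_y=q(1-q)^y$ for $y<H-2$ and $f_{H-2}=(1-q)^{H-2}$, with $q=|a_t-\theta|^2$. Each $\sqrt{f_y}$ is Lipschitz on $\mathbb B$, so every $\sqrt{p_t}$ is Lipschitz with compact support.

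The variable $y$ is a function of a geometric variable, so its Fisher information about $q$ is at most $1/(q^2(1-q))$. Since $|\nabla_\theta q|^2=4q$, for $\theta\ne a_t$ we have
\[
4\sum_y\big|\nabla\sqrt{f_y}\big|^2\le\frac4{q(1-q)}\le\frac6{|a_t-\theta|^2}.
\]
Also $\sum_y\sqrt{f_y}\,\nabla\sqrt{f_y}=0$, because $\sum_yf_y=1$. Conditionally on the past and on $a_t$, Bayes' rule therefore gives
\[
\E\,J(p_{t+1})=4\sum_y\int\big|\nabla\sqrt{p_tf_y}\big|^2\le J(p_t)+6\int\frac{p_t(\theta)}{|a_t-\theta|^2}\,d\theta\le\Big(1+\frac6{(m-2)^2}\Big)J(p_t).
\]
The last step is Hardy's inequality (Lemma~\ref{lem:hardy}).

\emph{The regret.} By \eqref{eq:values} and a second use of Lemma~\ref{lem:hardy},
\[
\E\,V_\theta(a_t)\le\frac{2\,\E J(p_t)}{H(m-2)^2}\le\frac{3456}H\exp\Big(\frac{6(t-1)}{(m-2)^2}\Big).
\]
If $t-1\le\frac1{12}(m-2)^2\log H$, the right side is at most $3456/\sqrt H\le1/2$. Each such rollout has expected regret at least $\frac12(\frac34-\frac12)=\frac18$ under the prior.
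\end{proof}

For completeness we also prove the $\sqrt K$ terms, using the standard hypercube argument from linear bandits.

\begin{lemma}\label{lem:sqrtK}
For each $m\in\{\dP-1,\dT-1\}$ there are classes as in Theorem~\ref{thm:lower} on which every algorithm has worst-case expected regret at least $\frac1{32}\min\{K,m\sqrt K\}$.
\end{lemma}

\begin{proof}
Let $\cA=\{\pm1\}^m$ and $\epsilon=\frac1{16}\min\{1/m,1/\sqrt K\}$, and draw $\theta$ uniformly from $\{\pm\epsilon\}^m$. For $m=\dP-1$, let action $a$ lead from $s_1$ to a good absorbing state with probability $\frac12+\langle a,\theta\rangle$ and to a bad one otherwise, and let $g$ indicate the good state. For $m=\dT-1$, use a single state and $g(\tau)=\frac12+\langle a_1,\theta\rangle$. In both cases the regret of a rollout is $\epsilon$ times the number of coordinates in which $a$ and $\theta$ differ in sign.

The observations depend on $\theta$ through at most $2K$ Bernoulli variables with means in $[1/4,3/4]$. Flipping a coordinate of $\theta$ changes each mean by at most $2\epsilon$. The KL divergence between the two laws of the whole interaction is thus at most $2K\cdot\frac{16}3(2\epsilon)^2\le1/6$. By Pinsker's inequality, each coordinate of each first action is wrong with probability at least $1/4$. The expected regret is at least $2Km\epsilon/4$.
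\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose the construction with the largest bound among those of Lemmas~\ref{lem:logH} and~\ref{lem:sqrtK}. If $H<7000^2$, then $\min\{K,\dP^{\,2}\log H\}\le18\min\{K,\dP\sqrt K\}$, so Lemma~\ref{lem:sqrtK} suffices. In that range, the last claim of the theorem follows by paying reward $1/H$ per step in the good state, which multiplies the regret by $(H-1)/H\ge1/2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}

Fix a phase, and recall that $n\le K$. We may assume that $\cP$ is not a single point. Let $\vol$ be Lebesgue measure on its affine hull. The sets $\cC_t$ are convex and decreasing. Let $\mathcal E$ be the event that
\[
(1-\gamma)\PP+\gamma\cP\subseteq\cC_{n+1}.
\]
On $\mathcal E$ we have $\PP\in\cC_{n+1}$ and $\vol(\cC_{n+1})\ge\gamma^d\vol(\cP)>0$.

\begin{lemma}\label{lem:conf}
The event $\mathcal E$ has probability at least $1-2\delta_j$.
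\end{lemma}

\begin{proof}
Let $\bar Q\in\cQ_0$ satisfy $\|\bar Q-\PP\|\le\gamma$. Suppose first that $\tau_1,\dots,\tau_n$ are generated by $\bar Q$. Let $Z_Q(\tau)$ be the square root of the likelihood ratio of $Q$ to $\bar Q$. By Lemma~\ref{lem:process}, $\prod_{i\le t}Z_Q(\tau_i)\exp(L_{Q,\bar Q}(\tau_i))$ is a nonnegative supermartingale. By Ville's inequality and a union bound, with probability at least $1-\delta_j$ it is at most $|\cQ_0|/\delta_j$ for all $t$ and all $Q\in\cQ_0$. Since $\prod_{i\le t}Z_{\hat Q_t}(\tau_i)\ge1$, this gives
\[
\sum_{i\le t}L_{\hat Q_t,\bar Q}(\tau_i)\le\log(|\cQ_0|/\delta_j)\qquad\text{for all }t\le n.
\]
Generating the data by $\PP$ changes their law by at most $nH\gamma\le\delta_j$ in total variation. The display therefore holds with true probability at least $1-2\delta_j$.

Every $Q\in(1-\gamma)\PP+\gamma\cP$ has $\|Q-\bar Q\|\le2\gamma$, so $\sum_{i\le n}L_{Q,\bar Q}(\tau_i)\le2\gamma nH\le1$. By the triangle inequality, $\sum_{i\le t}L_{Q,\hat Q_t}(\tau_i)\le\beta$ for all $t$.
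\end{proof}

\begin{lemma}\label{lem:volume}
On $\mathcal E$, at most $3d\log(1/\gamma)$ rounds $t$ have $\tau_t\in B_t$.
\end{lemma}

\begin{proof}
Fix such a round and use the pseudometric $\rho(Q,Q')=\sqrt{L_{Q,Q'}(\tau_t)}$. The diameter of $\cC_t$ exceeds $18d\sqrt\beta$, while that of $\cC_{t+1}$ is at most $2\sqrt\beta$. So some $Q\in\cC_t$ has $\rho(Q,Q')>8d\sqrt\beta$ for all $Q'\in\cC_{t+1}$. Let $\lambda=1/(2d)$. By Lemma~\ref{lem:basic}(b), for every $Q'\in\cC_{t+1}$,
\[
\rho\big(\lambda Q+(1-\lambda)Q',\,Q'\big)\ge\frac\lambda2\rho(Q,Q')>2\sqrt\beta.
\]
Thus $\lambda Q+(1-\lambda)\cC_{t+1}$ is a subset of $\cC_t$ disjoint from $\cC_{t+1}$. As $(1-\lambda)^d\ge1/2$, we get $\vol(\cC_t)\ge\frac32\vol(\cC_{t+1})$. This can happen at most $d\log(1/\gamma)/\log(3/2)$ times.
\end{proof}

\begin{lemma}\label{lem:net}
On $\mathcal E$, we have $|\cQ_1|\le(192RK^2)^d$, and some $\bar Q\in\cQ_1$ satisfies $\TV(\bar Q^{\pi,\sigma},\PP^{\pi,\sigma})\le1/K$ for all $\pi$.
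\end{lemma}

\begin{proof}
Write $\cC=\cC_{n+1}$, $\lambda=1/(192RK^2)$ and $\rho(Q,Q')=\sup_\tau L^\sigma_{Q,Q'}(\tau)^{1/2}$. By the definition of $\sigma$, the $\rho$-diameter of $\cC$ is at most $\sqrt R$. By Lemma~\ref{lem:basic}(b), for $Q\in\cC$ the set $(1-\lambda)Q+\lambda\cC\subseteq\cC$ lies within distance $\sqrt{\lambda R}$ of $Q$. Distinct members of $\cQ_1$ are more than $2\sqrt{\lambda R}$ apart, so their sets are disjoint. Each has volume at least $\lambda^d\vol(\cC)$, and hence $|\cQ_1|\le\lambda^{-d}$.

By maximality, some $\bar Q\in\cQ_1$ has $\rho(\bar Q,\PP)^2\le1/(48K^2)$. Lemma~\ref{lem:process} gives $D(\bar Q^{\pi,\sigma},\PP^{\pi,\sigma})\le1/(2K^2)$, and $\TV\le\sqrt{2D}$ finishes the proof.
\end{proof}

\begin{lemma}\label{lem:local}
Algorithm~\ref{alg:local} uses $3n$ episodes and achieves \eqref{eq:goal} with probability at least $1-5\delta_j$.
\end{lemma}

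\begin{proof}
Let $b_t=\PP^{\pi_t}(B_t)$. Consider the following three events.
\begin{enumerate}
\item[(a)] $D(\hat\PP_0^\pi,\PP^\pi)\le10\eta_0$ for all $\pi\in\Lambda$.
\item[(b)] The event $\mathcal E$.
\item[(c)] $\sum_tb_t\le2\sum_t\one\{\tau_t\in B_t\}+2\log(1/\delta_j)$.
\end{enumerate}
Event (a) fails with probability at most $\delta_j$ by Lemma~\ref{lem:trans}, since $H\gamma\le1/K$. Event (b) fails with probability at most $2\delta_j$ by Lemma~\ref{lem:conf}. Event (c) fails with probability at most $\delta_j$, because $\exp\sum_{i\le t}(b_i/2-\one\{\tau_i\in B_i\})$ is a supermartingale. Suppose that all three hold. Then $\sum_tb_t\le8d\log(1/\gamma)$ by Lemma~\ref{lem:volume}.

The event $B=\{\sigma<H\}$ is contained in every $B_t$. Using Lemma~\ref{lem:basic}(a) twice, for every $\pi\in\Lambda$ and every $t$,
\[
\PP^\pi(B)\le2\hat\PP_0^\pi(B_t)+40\eta_0\le4\hat\PP_0^{\pi_t}(B_t)+40\eta_0\le8b_t+200\eta_0.
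\]
Averaging over $t$ gives $\PP^\pi(B)\le200\eta_0+64d\log(1/\gamma)/n$.

By Lemmas~\ref{lem:net} and~\ref{lem:trans}, with conditional probability at least $1-\delta_j$ we have $\TV(\hat\PP^{\pi,\sigma},\PP^{\pi,\sigma})\le\sqrt{20\eta_1}$ for all $\pi\in\Lambda$. For any set $A$ of trajectories, the event $A\setminus B$ is determined by the stopped trajectory. Therefore
\[
\PP^\pi(A)-\hat\PP^\pi(A)\le\PP^\pi(A\setminus B)-\hat\PP^\pi(A\setminus B)+\PP^\pi(B)\le\epsilon_{\PP}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\iota=\log(K/\delta)$. We may assume that $d^2(\iota+\log H)\le K$, since otherwise the claim follows from $\Reg(K)\le K$. In every phase, $\log(1/\delta_j)=O(\iota)$ and $\log(1/\gamma)=O(\iota+\log H)$. By Remark~\ref{rem:linear}, $\log|\cQ_0|=O(d(\iota+\log H))$, and hence $R=O(K^2)$. Work on the events of Lemmas~\ref{lem:local} and~\ref{lem:pref}, which include $\mathcal E$. Lemma~\ref{lem:net} gives $\log|\cQ_1|=O(d\log K)$. The star number is at most $2d$ at every scale, so
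\[
\eta_0=O\big(d^2(\iota+\log H)/n\big),\qquad\eta_1=O(d^2\iota/n).
\]
Using $1\wedge x\le\sqrt x$ for the term $d^2\iota/n$, we obtain
\[
2^j(1\wedge\epsilon_j)\le O\Big(d\sqrt{2^j\iota}+d^2\log H+\sqrt{2^j\st_{\TT}\log(N_{\TT}/\delta_j)}\Big).
\]
There are at most $\log_2K$ phases. Lemma~\ref{lem:phase} and the summation in the proof of Theorem~\ref{thm:main} complete the proof.
\end{proof}

\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:basic}
Let $p,q$ be distributions.
\begin{enumerate}
\item[(a)] If $0\le\phi\le1$, then $\E_p\phi\le2\E_q\phi+4D(p,q)$.
\item[(b)] If $0\le\lambda\le1$, then $\frac{\lambda^2}4D(p,q)\le D(\lambda p+(1-\lambda)q,\,q)\le\lambda D(p,q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows from $p\le2q+2(\sqrt p-\sqrt q)^2$. The upper bound in (b) is convexity. For the lower bound, let $u=\lambda p+(1-\lambda)q$. Since $\sqrt u\le\sqrt p+\sqrt q$, we have $|\sqrt u-\sqrt q|=\lambda|p-q|/(\sqrt u+\sqrt q)\ge\frac\lambda2|\sqrt p-\sqrt q|$.
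\end{proof}

The next lemma compares the distance between trajectory laws with the Hellinger process. Estimates of this type are classical; see \citet[Chapters~IV--V]{jacod2003} and \citet{jayram2009}. We prove the version that we use.

\begin{lemma}\label{lem:process}
Let $P,Q$ be kernels, $\pi$ a policy and $\sigma$ a stopping time. Let $\bar D=D(P^{\pi,\sigma},Q^{\pi,\sigma})$ and $L=L^\sigma_{P,Q}(\tau)$, and let $Z$ be the square root of the likelihood ratio of $Q^{\pi,\sigma}$ to $P^{\pi,\sigma}$. With expectations under $P^\pi$,
\[
\E[Ze^L]\le1\qquad\text{and}\qquad\tfrac14\E[1\wedge L]\le\bar D\le24\,\E[1\wedge L].
\]
\end{lemma}

\begin{proof}
Put $u=1\wedge L$, and define
\[
D_h=D(P(\cdot\mid x_h),Q(\cdot\mid x_h))\one\{h<\sigma\},\qquad Z_h=\prod_{i<h\wedge\sigma}\sqrt{\frac{Q(s_{i+1}\mid x_i)}{P(s_{i+1}\mid x_i)}}.
\]
Then $Z_1=1$, $Z_H=Z$ and $\E[Z_{h+1}\mid x_1,\dots,x_h]=Z_h(1-D_h)$. Since $(1-x)e^x\le1$, the process $Z_h\exp(\sum_{i<h}D_i)$ is a supermartingale. This proves the first claim.

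For the lower bound on $\bar D$, note that $\E Z=1-\bar D$ and $\E(1-Z)^2\le2\bar D$. The first claim gives $\E[Z(1+u)]\le1$, so $\E[Zu]\le\bar D$. Thus
\[
\E u=\E[Zu]+\E[(1-Z)u]\le\bar D+\tfrac12\E(1-Z)^2+\tfrac12\E u^2\le2\bar D+\tfrac12\E u.
\]

For the upper bound, let $\zeta$ be the first $h$ at which $Z_h\ge6$, or $\sum_{i\le h}D_i\ge1$, or $h=\sigma$. Let $A=\{Z_\zeta\ge6\}$. We have $\sum_{h<\zeta}D_h\le u$, and $u=1$ on $\{\zeta<\sigma\}\setminus A$. Hence
\[
\bar D=\E[1-Z_\zeta]+\E[Z_\zeta-Z]\le\E\sum_{h<\zeta}Z_hD_h+\E[Z_\zeta\one\{\zeta<\sigma\}]\le12\,\E u+\E[Z_\zeta\one_A].
\]
Let $a=P^{\pi,\sigma}(A)$ and $b=Q^{\pi,\sigma}(A)$. Since $\E[Z_\zeta^2\one_A]\le b$, we have $a\le b/36$ and $\E[Z_\zeta\one_A]\le b/6$. By data processing, $2\bar D\ge(\sqrt b-\sqrt a)^2\ge\frac{25}{36}b$. So $\E[Z_\zeta\one_A]\le\frac{12}{25}\bar D$, and rearranging gives $\bar D\le24\,\E u$.
\end{proof}

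\begin{lemma}\label{lem:test}
Let $p,\bar p$ be distributions on $\cS$ with $D(p,\bar p)\ge2\alpha$. There is $V\in\cV$ such that $\int(p-\bar p)V=2\alpha$ and, for every distribution $q$,
\[
D(p,\bar p)\cdot\Big(1\wedge\frac{(\int(q-\bar p)V)^2}{4\alpha^2}\Big)\le9D(q,\bar p).
\]
\end{lemma}

\begin{proof}
Let $v=(p-\bar p)/(p+\bar p)\in[-1,1]$, with $v=0$ where $p+\bar p=0$. The triangular discrimination $\Delta=\int(p-\bar p)v=\int(p+\bar p)v^2$ satisfies $\Delta\ge2D(p,\bar p)\ge4\alpha$. So $V=\frac12+2\alpha v/\Delta$ lies in $\cV$, and $\int(p-\bar p)V=2\alpha$.

Write $q-\bar p=(\sqrt q-\sqrt{\bar p})^2+2\sqrt{\bar p}\,(\sqrt q-\sqrt{\bar p})$, and let $t=2D(q,\bar p)/\Delta$. By Cauchy--Schwarz and $\int\bar pv^2\le\Delta$,
\[
\frac{|\int(q-\bar p)V|}{2\alpha}=\frac{|\int(q-\bar p)v|}\Delta\le t+2\sqrt t.
\]
The claim follows from $1\wedge(t+2\sqrt t)^2\le9t$ and $t\le D(q,\bar p)/D(p,\bar p)$.
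\end{proof}

\begin{lemma}[Hardy's Inequality]\label{lem:hardy}
Let $m\ge3$ and $a\in\R^m$, and let $u:\R^m\to\R$ be Lipschitz with compact support. Then
\[
\int\frac{u(\theta)^2}{|\theta-a|^2}\,d\theta\le\frac4{(m-2)^2}\int|\nabla u|^2.
\]
\end{lemma}

\begin{proof}
Take $a=0$ and call the left side $I$. Since $\operatorname{div}(\theta/|\theta|^2)=(m-2)/|\theta|^2$, integration by parts and Cauchy--Schwarz give $(m-2)I=-2\int u\,\nabla u\cdot\theta/|\theta|^2\le2\big(I\int|\nabla u|^2\big)^{1/2}$.
\end{proof}

\end{document}
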